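# How Many Observations Must Double Sparsity Gaussian Kernel Learning Retain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Double sparsity kernel (DOSK) learning fits an expansion that uses few predictors and few training observations. Its theory assumes that the true function is a sum of $m$ kernel sections in $d$ useful predictors, and suggests that about $m$ observations can represent it. We show that for the Gaussian kernel the cost is exponential in $d$. Suppose the useful predictors have a density bounded above and below on the cube and are independent of the noise predictors. Let $n\to\infty$ with $d\ge2$ and $m$ fixed. With probability tending to one, any fit of the DOSK form with error $n^{-1/2+o(1)}$ retains at least $c\,m(3/2)^d/\sqrt d$ observations, however the observations, coefficients, variable weights and intercept are chosen. Conversely, $me^{d/2}\approx m(1.65)^d$ observations suffice in regression with sub-Gaussian errors, interior centres, known $d$, $m$ and parameter bounds, and polynomially many predictors. For one interior section with known weights, the best error exponent from $k$ observations has order $(k+1)^{1/d}-1$, uniformly in $k$ and $d$. It is asymptotic to $(1+1/2+\cdots+1/k)/d$ when $d\to\infty$ and $\log k=o(d)$.

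## 1 Introduction

A fitted kernel model has to store part of its training set. The cost of storing, evaluating and interpreting it depends on how many columns and how many rows of the data matrix it uses. Variable selection reduces the first number, and data extraction reduces the second.

Both tasks can be handled by penalization. Allen (2013) attached a weight to each predictor inside the kernel and penalized the weights. Zhang, Liu and Wu (2016) placed an $L_1$ constraint on the coefficients of the expansion. Chen, Zhang, Kosorok and Liu (2017) combined the two in the DOSK method. They assumed that the true function is a sum of $m$ kernel sections with arbitrary centres, and stated the rate $\log(n)/\sqrt n$ together with selection consistency. Their analysis replaces each centre by its nearest observation, which suggests that data extraction is almost free. It does not determine how many observations an accurate fit needs.

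Existing lower bounds answer other questions. Steinwart (2003) bounded the number of support vectors of particular regularized methods. Bach (2017) bounded the number of features needed to approximate an entire ball of a reproducing kernel Hilbert space. Phillips and Tai (2020) gave coreset lower bounds for density estimates on worst-case point sets. Campbell (2024) allowed arbitrary selection from a random sample, and showed that a Bayesian coreset for a $d$-dimensional parameter needs at least $d$ points.

The closest problem appears in scattered data approximation. Davydov and Schaback (2019) showed that the convergence order of a fixed, shrinking stencil is limited by its polynomial exactness. That result does not cover selection from a sample, where the shape of the stencil can change with $n$. Schaback (2014) and Gramacy and Apley (2015) proposed greedy rules for such selection. We know of no published lower bound exponential in $d$ that covers all selection rules.

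In this paper, we prove such a bound for the Gaussian kernel. Under regular designs with independent noise predictors, the nearly parametric rate requires about $(3/2)^d$ observations per kernel section, and $(\sqrt e)^d$ are enough for interior centres. For a single interior section with known weights, we also find the optimal error exponent up to absolute constants, and with its sharp constant when $d\to\infty$ and $k$ is subexponential in $d$. The proof compares projections of the selected points in successive dimensions. Its main volume estimate adapts the Jacobian argument that Katz and Rogers (2018) used for the polynomial Wolff axioms in Kakeya theory.

Section 2 describes the fits and gives a selection algorithm. Section 3 states the bounds, Section 4 evaluates them, and Section 5 discusses what remains open. The appendix contains the proofs.

## 2 Methodology

### 2.1 Variable Weighted Kernel Learning

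Let $(X_j,Y_j)$, $j=1,\ldots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]^p$. For a fixed $\gamma>0$ and weights $w\in[0,1]^p$, put
$$K_w(x,x')=\exp\Big\{-\gamma\sum_{a=1}^p w_a^2(x_a-x_a')^2\Big\}.$$
DOSK minimizes a penalized empirical loss over functions
$$f(x)=\sum_{j=1}^n\alpha_jK_w(X_j,x)+b. \tag{1}$$
Predictor $a$ is selected if $w_a\ne0$, and observation $j$ is retained if $\alpha_j\ne0$.

Let $\mathcal F_{n,k}$ be the set of all functions (1) that retain at most $k$ observations. There is no bound on $\alpha$ or $b$. A lower bound for this class therefore applies to every loss, penalty, tuning rule and optimizer.

### 2.2 Data Extraction as an Approximation Problem

Suppose for now that $p=d$ and that we want to represent $K_w(z,\cdot)$ for an interior point $z$. The classical method uses observations near $z$ and coefficients that reproduce polynomials (Wendland, 2005). Exactness up to degree $\ell$ takes $\binom{d+\ell}{d}$ points and gives error about $n^{-(\ell+1)/d}$. To reach $n^{-1/2}$, this method uses about $(3\sqrt3/2)^d\approx2.6^d$ points.

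Fewer points suffice if they lie on a smooth curve through $z$, because interpolation along a curve gains one order per point. No given curve contains observations, but a curve can be bent slightly to pass through one more. Each new point must lie farther from $z$, so that the bending stays bounded.

### 2.3 Computational Algorithm for Data Extraction

Throughout, $d\ge2$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. Write $x-z=(t,\tilde x)$ with $t\in\mathbb R$ and $\tilde x\in\mathbb R^{d-1}$, and set
$$\nu_j=\frac1{1+j(d-1)},\qquad r_j=\Big(\frac{\log n}{n}\Big)^{\nu_j}.$$

> **Algorithm 1**
>
> 1. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. Set $g_0(t)=0\in\mathbb R^{d-1}$.
> 2. For $j=1,\ldots,k$, take the first point $x_j=z+(t_j,\tilde x_j)$ of block $j$ with $t_j\in[r_j,2r_j]$ and $\|\tilde x_j-g_{j-1}(t_j)\|_\infty\le r_j^{\,j}$. With $\pi_j(t)=t\prod_{l<j}(t-t_l)$, update
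> $$g_j(t)=g_{j-1}(t)+\{\tilde x_j-g_{j-1}(t_j)\}\,\pi_j(t)/\pi_j(t_j).$$
> 3. Return the points $x_j$ and the coefficients $\alpha_j=\prod_{l\ne j}t_l/(t_l-t_j)$.

**Theorem 1.** *Suppose $p=d$ and $X$ has a density bounded away from zero on $[0,1]^d$. Fix $k$ and let $\nu=\sum_{j\le k}\nu_j\ge H_k/d$. With probability tending to one, uniformly for $z$ in a compact subset of $(0,1)^d$, Algorithm 1 finds all $k$ points, $\sum_j|\alpha_j|=1+o(1)$, and*
$$\sup_{w,x\in[0,1]^d}\Big|K_w(z,x)-\sum_{j=1}^k\alpha_jK_w(x_j,x)\Big|\le C\Big(\frac{\log n}{n}\Big)^{\nu},$$
*where $C$ does not depend on $n$.*

**Remark 1.** Since $H_k>\log(k+1)$, taking $k=\lfloor e^{\theta d}\rfloor$ gives error $o_P(n^{-\theta})$. The $L_1$ norm of the coefficients tends to one, so this norm does not reveal how many observations are needed.

## 3 Statistical Learning Theory

Write $X=(X_{(1)},X_{(0)})$, where $X_{(1)}$ holds the $d$ useful predictors. Norms $\|\cdot\|_2$ of functions refer to the law of $X$. As $n$ grows, $d$, $k$, the law of $X_{(1)}$ and the true function stay fixed, while $p$ may grow.

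**Assumption 1.** The density of $X_{(1)}$ on $[0,1]^d$ is bounded above and away from zero.

The bound from below is assumed by Chen et al. (2017). The bound from above prevents the design from concentrating at the true centres.

**Assumption 2.** The true function is $f_0=\sum_{l=1}^m\eta_lK_{w^*}(z_l,\cdot)+b_0$. The weights $w^*$ are positive exactly on the useful predictors, every $\eta_l$ is nonzero, and the centres $z_l$, regarded as points of $[0,1]^d$, are distinct.

This is the sparse representation assumed by Chen et al. (2017), written without repeated terms.

**Assumption 3.** $X_{(0)}$ is independent of $X_{(1)}$.

In the lower bound, this is needed only for fits that select noise predictors.

**Assumption 4.** $Y=f_0(X)+\xi$, where, given $X$, the error $\xi$ is centred and sub-Gaussian with a fixed parameter. The integers $d$ and $m$ are known. For a known constant $A$, we have $|\eta_l|,|b_0|\le A$, $z_l\in[1/A,1-1/A]^d$ and $p\le n^A$.

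Assumption 4 is used only to construct an estimator.

We begin with one section and known weights. For $z\in(0,1)^d$ and $w^*$ as in Assumption 2, define
$$E_{n,k}=\min_{|S|\le k}\ \min_\alpha\Big\|K_{w^*}(z,\cdot)-\sum_{j\in S}\alpha_jK_{w^*}(X_j,\cdot)\Big\|_2,$$
$$\theta^*(k,d)=\sup\{\theta:\operatorname{pr}(E_{n,k}\le n^{-\theta})\to1\}.$$
The following bounds hold for every such $z$, $w^*$ and design.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Let $\theta>0$. If*
$$k<\max_{1\le i\le d}\binom di\theta^i,$$
*or if $k\le d$ and $\theta>H_k/(d-k+1)$, then $\operatorname{pr}(E_{n,k}\le n^{-\theta})\to0$.*

*(b) For all $k\ge1$ and $d\ge2$,*
$$\tfrac17\{(k+1)^{1/d}-1\}\le\theta^*(k,d)\le6\{(k+1)^{1/d}-1\}.$$

*(c) If $d\to\infty$ and $\log k=o(d)$, then $\theta^*(k,d)=\{1+o(1)\}H_k/d$.*

Part (c) says that the single pass of Algorithm 1 has asymptotically the same exponent as a search over all $\binom nk$ subsets.

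**Remark 2.** Theorems 1 and 2(a) give $\theta^*(1,d)=1/d$. Hence the bound $O_P\{\log(n)/n\}$ for one observation per centre, stated in Lemma 2 of Chen et al. (2017), fails in the present setting. Its proof treats a ball of radius $r$ as having probability of order $r$ rather than $r^d$. Theorem 2 shows that no number of observations subexponential in $d$ repairs this step.

The next theorem covers the whole class (1) and every true function in Assumption 2. The fit now has $d+1$ further continuous parameters, which it could use to cancel the errors in its centres.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1–3 hold, $0<\theta\le1/2$, and*
$$1\le k<c\,m\,\frac{(1+\theta)^d}{\sqrt d}.$$
*Then, with probability tending to one, every $f\in\mathcal F_{n,k}$ satisfies $\|f-f_0\|_2>n^{-\theta}$. Without Assumption 3, the same holds for every $f\in\mathcal F_{n,k}$ that selects no noise predictor.*

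Taking $\theta$ close to $1/2$ shows that an estimator of the form (1) with error $O_P\{\log(n)/\sqrt n\}$ retains at least $c\,m(3/2)^d/\sqrt d$ observations, with probability tending to one. With fewer, it loses a power of $n$. This remains true if the estimator is told $f_0$, although $m$ freely placed centres would then give zero error.

**Theorem 4.** *Suppose Assumptions 1–4 hold, and let $k=m\lfloor e^{d/2}\rfloor$. There is an estimator $\hat f\in\mathcal F_{n,k}$ that selects exactly the useful predictors with probability tending to one and satisfies $\|\hat f-f_0\|_2=O_P\{\sqrt{\log(n)/n}\}$.*

Thus the nearly parametric rate, consistent selection and a number of retained observations independent of $n$ can be achieved together. That number is linear in $m$ and exponential in $d$, with base between $3/2$ and $\sqrt e$.

## 4 Numerical Analysis

Table 1 evaluates the bounds for one interior section with known weights and error $n^{-1/2+o(1)}$. The entries come from the formulas above and are not simulations.

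| $d$ | Necessary, Theorem 2(a) | Sufficient, Remark 1 | Local polynomial method |
|---|---|---|---|
| 6 | 4 | 20 | 28 |
| 12 | 31 | 403 | 6,188 |
| 18 | 291 | 8,103 | $1.6\times10^6$ |
| 24 | 2,873 | 162,754 | $4.2\times10^8$ |
| 30 | 29,341 | 3,269,017 | $1.1\times10^{11}$ |

Table 1: Numbers of retained observations.

## 5 Discussion

In the setting studied here, the two kinds of sparsity are tied together. For large $d$, the number of observations needed at the nearly parametric rate grows geometrically with the number of useful predictors. The cost comes entirely from requiring the centres to be observations.

We have not determined the exact base at $\theta=1/2$. The gap comes from the factor $d-i$ in inequality (3) below, since replacing it by $d$ would give the base $\sqrt e$. The constant in Theorem 3 is small and has not been optimized. Our results also let $n\to\infty$ before $d$ grows, and do not give the sample size at which the bounds take effect.

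## Appendix

Constants $C$ may depend on all fixed quantities, but not on $n$ or the sample. We write $\odot$ for the entrywise product, $D_\alpha=\operatorname{diag}(\alpha)$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The norm of a polynomial is the Euclidean norm of its coefficients.

**Proof of Theorem 1.** The $\nu_j$ strictly decrease, so $r_l/r_j\to0$ for $l<j$. For large $n$, a successful step $j$ therefore has $\pi_j(t_j)\ge2^{1-j}r_j^{\,j}$. By induction, all coefficients of $g_j$ are bounded by a constant. Also $g_j(0)=0$ and $g_j(t_l)=\tilde x_l$ for $l\le j$.

The search region of step $j$ depends only on earlier blocks. It lies in the cube for large $n$, and its volume is $r_j(2r_j^{\,j})^{d-1}=2^{d-1}\log(n)/n$. Hence the step fails with probability at most $n^{-1/C}$.

The function $\varphi(t)=K_w\{z+(t,g_k(t)),x\}$ has a bounded $k$th derivative on $[0,1]$, uniformly in $w$ and $x$. The $\alpha_j$ are the Lagrange weights for evaluation at zero, so
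$$\Big|\varphi(0)-\sum_j\alpha_j\varphi(t_j)\Big|\le C\prod_jt_j\le C2^k\{\log(n)/n\}^{\nu}.$$
Finally, $t_l/(t_l-t_j)$ tends to one for $l>j$ and to zero for $l<j$. Thus $\alpha_1\to1$ and the other coefficients tend to zero. ∎

**Proof of Theorem 2.** We first establish four lemmas, in enough generality for Theorem 3. The first shows that few choices of a new coordinate allow a set of points to match prescribed moments. The use of a semialgebraic selection and a polynomial Jacobian follows Katz and Rogers (2018).

**Lemma 1.** *Let $\Phi$ be an $N\times r$ matrix, and let $F_0,\ldots,F_r\in\mathbb R^N$, $\epsilon>0$, $M\ge2$ and $\Delta\ge1$. Put*
$$W(\alpha)=\prod_{j=1}^r\max\{1,\sigma_j(\Phi D_\alpha)/\epsilon\}.$$
*Let $\mathcal Y$ be the set of $y\in[1,3]^r$ for which some $\alpha$ satisfies*
$$M^{-1}\le|\alpha_j|\le M\ \ (j\le r),\qquad W(\alpha)\ge\Delta,\qquad\|\Phi(\alpha\odot y^t)-F_t\|\le\epsilon\ \ (t=0,\ldots,r),$$
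*where powers are entrywise. Then $\operatorname{vol}(\mathcal Y)\le C(\log M)^r/\Delta$, with $C$ depending only on $r$ and $N$.*

**Proof.** We use three standard facts (Bochnak, Coste and Roy, 1998). Sets defined from polynomial inequalities with quantifiers are semialgebraic. A semialgebraic map is $C^1$ on an open subset of its domain whose complement in the domain has measure zero. The members of one semialgebraic family have a uniformly bounded number of connected components.

Write $\alpha=\bar\alpha\odot\beta$, where $\beta\in[1,2]^r$ and each $\bar\alpha_j$ is a signed power of two. There are at most $C(\log M)^r$ choices of $\bar\alpha$, and only those with $W(\bar\alpha)\ge2^{-r}\Delta$ can occur. Fix one. Let $\mathcal Y'$ be the set of $y\in[1,3]^r$ for which some $\beta\in[1,2]^r$ satisfies
$$\|\Phi D_{\bar\alpha}(\beta\odot y^t)-F_t\|\le\epsilon,\qquad t=0,\ldots,r.$$
The feasible $\beta$ form a compact convex set. Let $\beta(y)$ be its point of least norm. This map is semialgebraic jointly in $y$ and all the parameters. It is $C^1$ in $y$ on an open set $U$ of full measure in $\mathcal Y'$.

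Define $\Psi_t(y)=\beta(y)\odot y^t$ and $B_{jl}=\partial\log\beta_j/\partial\log y_l$. On $U$, the Jacobian matrix of $\Psi_t$ is
$$\Psi_t'(y)=D_{\beta\odot y^t}\,(B+tI)\,D_y^{-1}.$$
The polynomial $t\mapsto\det(B+tI)$ is monic of degree $r$, so its $r$th difference is $r!$. Since $\binom rt\le r!$, this gives $\sum_{t=0}^r|\det(B+tI)|\ge1$. Therefore $\sum_t|\det\Psi_t'|\ge3^{-r}$ on $U$.

A point with nonzero Jacobian is isolated in its fibre of $\Psi_t$. The fibres belong to one semialgebraic family, so each contains at most $C(r,N)$ such points. The area formula now gives
$$\operatorname{vol}(\mathcal Y')\le3^r\sum_t\int_U|\det\Psi_t'|\le C\sum_t\operatorname{vol}\{\Psi_t(U)\}.$$
The set $\Psi_t(U)$ lies in $\{\zeta\in[1,2\cdot3^r]^r:\|\Phi D_{\bar\alpha}\zeta-F_t\|\le\epsilon\}$. Its width along the $j$th right singular vector of $\Phi D_{\bar\alpha}$ is at most $C\min(1,\epsilon/\sigma_j)$. Its volume is thus at most $C/W(\bar\alpha)\le C2^r/\Delta$. Summing over $\bar\alpha$ proves the lemma. □

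The second lemma supplies generic coordinates from a finite list that does not depend on the data.

**Lemma 2.** *Given $J$ and $J'$, there are a constant $C$ and a finite set $\mathcal V$ of invertible $d\times d$ matrices, containing $I$, with the following properties. All entries of $V-I$ lie in $[0,1/(2d)]$ for $V\in\mathcal V$. For any $J$ polynomials of degree at most $J'$ in the matrix entries, some $V\in\mathcal V$ satisfies $C^{-1}\|P\|\le|P(V)|\le C\|P\|$ for each of them.*

**Proof.** Let each entry of $V-I$ range over $JJ'+1$ values in $[0,1/(2d)]$, including zero. Then $\|V-I\|_{\rm op}\le1/2$, so $V$ is invertible. The upper bound on $|P(V)|$ is immediate.

For the lower bound, discard zero polynomials and normalize the rest. Their product is nonzero and has degree at most $JJ'$, so it does not vanish on the whole grid. By compactness of the unit spheres, $\max_V\prod_P|P(V)|$ is bounded away from zero. Each factor is bounded above, so each is bounded below at the maximizing $V$. □

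For the third lemma, take $p=d$. Fix $k\ge1$, an even integer $q\ge k$, a number $\theta>0$ and a point $x^\circ\in[0,1]^d$. Let $\Omega$ be a closed ball about zero in $\mathbb R^D$, where $D=0$ is allowed. For $\omega\in\Omega$, let $\tau_\omega$ be a linear functional on polynomials of degree at most $dq$. Assume that $\tau_\omega$ is Lipschitz in $\omega$ and that $\tau_0(1)\ne0$. Define the Hankel matrix
$$\mathsf H_\omega(v)=[\mu_{t+t'}(v)]_{0\le t,t'\le q/2},\qquad\mu_t(v)=\tau_\omega[\{v\cdot(x-x^\circ)\}^t].$$
Its minors are polynomials in $v\in\mathbb R^d$.

**Lemma 3.** *Under Assumption 1, there are events $G_n$ with $\operatorname{pr}(G_n)\to1$ for which the following holds. Suppose that, along a sequence $n\to\infty$, there are samples in $G_n$, sets $S$ of size $k$, real coefficients $\alpha_j$ and parameters $\omega_n\to0$ such that*
$$\Big|\sum_{j\in S}\alpha_jP(X_j)-\tau_{\omega_n}(P)\Big|\le n^{-\theta+o(1)}\|P\|\qquad(\deg P\le dq). \tag{2}$$
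*Then, along a subsequence, $s^*=\lim(-\log_n\|\omega_n\|)\in[0,\infty]$ exists, and there are nondecreasing integer valued functions $1\le\kappa_0\le\cdots\le\kappa_d\le k$ on $(0,\theta)$ with*
$$\kappa_{i+1}(s)\ge(d-i)\int_0^s\kappa_i(s')\,ds'-D(s-s^*)_+,\qquad0\le i<d. \tag{3}$$
*Moreover, every minor of $\mathsf H_{\omega_n}$ of order greater than $\kappa_1(s)$ has norm $o(n^{-s})$.*

Informally, $\kappa_i(s)$ is the number of points of $S$ needed for accuracy $n^{-s}$ in a generic projection of dimension $i$.

**Proof.** For a matrix $V$ with rows $v_l$, put $y_l(x)=1+v_l\cdot x$. For $\mathcal I\subset\{1,\ldots,d\}$, let $\phi_{\mathcal I}(x)$ be the vector of all products $\prod_{l\in\mathcal I}y_l(x)^{t_l}$ with $0\le t_l\le q$. Write $[i]=\{1,\ldots,i\}$, so that $\phi_{[0]}=1$. Take $\mathcal V$ from Lemma 2, with $J$ and $J'$ large enough for the list in Step 2. These numbers depend only on $d$, $k$ and $q$. For $V\in\mathcal V$ and $x\in[0,1]^d$, we have $y_l(x)\in[1,3]$.

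*Step 1: the event $G_n$.* First require
$$|y_l(X_j)-y_l(X_{j'})|\ge n^{-3}\quad\text{for all }V\in\mathcal V,\ l\le d,\ j\ne j'. \tag{4}$$
This fails with probability $O(1/n)$.

Put $M=n^{3k+\theta+1}$. For powers of two with $n^{-\theta-1}\le\epsilon\le\varrho\le1$, fix an $(\epsilon/\log n)$-net $\mathcal N$ of $\{\omega\in\Omega:\|\omega\|\le\varrho\}$ with $|\mathcal N|\le(3\varrho\log n/\epsilon)^D$. For $0\le i<d$ and $1\le r\le k$, define $\Delta$ by
$$\Delta^{d-i}=n^r|\mathcal N|\exp(\sqrt{\log n}). \tag{5}$$

Consider $V\in\mathcal V$, $\omega'\in\mathcal N$ and a set $T$ of $r$ indices. Let $\Phi$ have columns $\phi_{[i]}(X_j)$, $j\in T$. For $l>i$, let $\mathcal Y_l$ be the set in Lemma 1 with $F_t=\tau_{\omega'}(\phi_{[i]}y_l^t)$. Call this choice bad if $\{y_l(X_j)\}_{j\in T}\in\mathcal Y_l$ for every $l>i$.

The sets $\mathcal Y_l$ depend on the sample only through the first $i$ transformed coordinates of $T$. All the transformed coordinates of $T$ have a bounded joint density. By Fubini's theorem and Lemma 1, a given choice is bad with probability at most $C\{(\log n)^r/\Delta\}^{d-i}$. By (5), the probability that any choice is bad is at most
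$$C(\log n)^{kd+2}\exp(-\sqrt{\log n})\to0.$$
Let $G_n$ be the event that (4) holds and no choice is bad. The rest of the proof is deterministic.

*Step 2: choosing coordinates.* For $T\subset S$, let $e_{\mathcal I}(T)$ be the distance from $\tau_{\omega_n}(\phi_{\mathcal I})$ to the span of $\{\phi_{\mathcal I}(X_j):j\in T\}$. For nonempty $\mathcal I$, these vectors are independent by (4). Thus $e_{\mathcal I}(T)^2$ is the ratio of two Gram determinants, one with and one without the target vector. Both are polynomials in $V$ of bounded degree.

Apply Lemma 2 to all these determinants and to all minors of $\mathsf H_{\omega_n}(v_1)$, and use the resulting $V$ from now on. If $|\mathcal I|=|\mathcal I'|$, the corresponding determinants differ only by renaming variables, so they have equal norms. Consequently,
$$e_{[i]\cup\{l\}}(T)\le C\,e_{[i+1]}(T)\qquad(l>i,\ T\subset S). \tag{6}$$

For $0\le j\le k$, put $e_i(j)=\min\{e_{[i]}(T):T\subset S,\ |T|=j\}$. Pass to a subsequence on which $s^*$ and all the limits
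$$\theta_i(j)=\lim\{-\log_ne_i(j)\}\in[0,\infty]$$
exist. These limits are nondecreasing in $j$ and nonincreasing in $i$. We have $\theta_i(0)=0$ because $\tau_0(1)\ne0$, and $\theta_i(k)\ge\theta$ by (2). Define
$$\kappa_i(s)=\#\{j\in\{0,\ldots,k\}:\theta_i(j)\le s\}.$$
These functions have the stated range and monotonicity, and $\theta_i\{\kappa_i(s)\}>s$.

*Step 3: the recursion.* Fix $i<d$ and $s\in(0,\theta)$. Put $r=\kappa_{i+1}(s)$, and let $T$ attain $e_{i+1}(r)$. Let $\epsilon$ be the least power of two that is at least $n^{-s}$, and let $\varrho$ be the least one that is at least $\max(\epsilon,\|\omega_n\|)$. Choose $\omega'\in\mathcal N$ nearest to $\omega_n$.

Fix $l>i$. By (6), the least squares coefficients $\alpha^{(l)}$ defining $e_{[i]\cup\{l\}}(T)$ have residual $o(\epsilon)$. The fitted vector is bounded and contains the moments of $y_l$ of orders $0,\ldots,r-1$. Inverting their Vandermonde matrix and using (4) gives $\|\alpha^{(l)}\|_\infty\le Cn^{3k}\le M$.

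Replace any coefficient smaller than $M^{-1}$ in absolute value by $M^{-1}$. This changes the residual by $o(\epsilon)$, as does replacing $\omega_n$ by $\omega'$. So $\alpha^{(l)}$ meets every condition defining $\mathcal Y_l$, except possibly $W\ge\Delta$. Since no choice is bad, there is an $l$ with $W(\alpha^{(l)})<\Delta$.

We now bound this value of $W$ from below. Write $\sigma_j$ for the singular values of $\Phi D_{\alpha^{(l)}}$. For $0\le j<r$, there are at most $j$ columns whose span is within $C\sigma_{j+1}$ of every column. This is trivial if the rank is at most $j$. Otherwise, use the classical choice of $j$ columns of maximal volume. By the Cauchy–Binet formula, their volume is at least $\sigma_1\cdots\sigma_j/C$, while any $j+1$ columns have volume at most $\sigma_1\cdots\sigma_{j+1}$. The ratio of the two volumes gives the claim.

The sum of the columns is within $\epsilon$ of $\tau_{\omega_n}(\phi_{[i]})$. Hence $e_i(j)\le\epsilon+C\sigma_{j+1}$, and
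$$\Delta>W(\alpha^{(l)})\ge C^{-1}\prod_{j=0}^{r-1}\max\{1,e_i(j)/\epsilon\}.$$
Take logarithms to base $n$ and use (5), with $|\mathcal N|\le n^{D(s-s^*)_++o(1)}$. In the limit,
$$(d-i)\sum_{j=0}^{r-1}\{s-\theta_i(j)\}_+\le r+D(s-s^*)_+.$$
For $j\ge r$ we have $\theta_i(j)\ge\theta_{i+1}(r)>s$. The sum therefore equals $\int_0^s\kappa_i$, which proves (3).

*Step 4: the minors.* Let $r=\kappa_1(s)$. The moments $\mu_t(v_1)$, $t\le q$, are bounded and are within $o(n^{-s})$ of those of a signed measure with at most $r$ atoms. The Hankel matrix of such a measure has rank at most $r$. So every larger minor of $\mathsf H_{\omega_n}(v_1)$ is $o(n^{-s})$. By the choice of $V$, its norm as a polynomial is also $o(n^{-s})$. □

The last lemma converts an accurate kernel fit into (2). Take $p=d$, and write $u_a=\gamma w_a^2$ and $u_a^*=\gamma(w_a^*)^2$. Choose $x^\circ\in[0,1]^d$ with $f_0(x^\circ)\ne b_0$, taking $x^\circ=z_1$ when $m=1$. For positive $u$, define
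$$(\mathcal T_uf)(\lambda)=f\Big(x^\circ+\frac{\lambda}{2u}\Big)\exp\Big(\sum_a\frac{\lambda_a^2}{4u_a}+\lambda\cdot x^\circ\Big),$$
with entrywise division. Expanding the square shows that
$$\mathcal T_uK_w(x',\cdot)(\lambda)=K_w(x',x^\circ)\,e^{\lambda\cdot x'}. \tag{7}$$
For $\omega=(u-u^*,b-b_0)$ in a small ball of $\mathbb R^{d+1}$, set
$$\tau_\omega(P)=P(\partial_\lambda)\,\mathcal T_u(f_0-b)\big|_{\lambda=0}. \tag{8}$$
This family is smooth in $\omega$. By (7), $\tau_0(P)=\sum_l\eta_lK_{w^*}(z_l,x^\circ)P(z_l)$, so $\tau_0(1)=f_0(x^\circ)-b_0\ne0$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, $p=d$, and the samples satisfy (4). If $f_n\in\mathcal F_{n,k}$ and $\|f_n-f_0\|_2\le n^{-\theta}$, then the parameters $\omega_n$ of $f_n$ tend to zero, and (2) holds for the family (8).*

**Proof.** Pad the support $S$ to size $k$. It suffices to prove $\omega_n\to0$ along any subsequence on which $u$ and the $k$ centres converge. Fix a coordinate $a$ and let
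$$L_n=\prod_{j\in S}\{\partial_a+2u_a(x_a-X_{ja})\}.$$
The factors commute. The $j$th factor annihilates $K_w(X_j,\cdot)$, and its square annihilates $\partial_aK_w(X_j,\cdot)$. Thus
$$L_n^2\partial_af_n=0,\qquad L_nf_n=b_nL_n1.$$
Let $L$ be the limiting operator. Taking limits in the sense of distributions gives $L^2\partial_af_0=0$ on the open cube, and hence on $\mathbb R^d$ by analyticity.

Now $\partial_af_0=\sum_lP_l(x_a)K_{w^*}(z_l,x)$ with nonzero polynomials $P_l$. If $\lim u_a\ne u_a^*$, each factor of $L$ raises the degree of each $P_l$ by one. This is impossible, because exponentials with distinct frequency vectors are linearly independent over the polynomials. Hence $u\to u^*$.

It follows that $L1$ is a nonzero polynomial. The second identity then shows that $b_n$ has a finite limit $b$, and that $L(f_0-b_0)=(b-b_0)L1$ on $\mathbb R^d$. The left side vanishes at infinity, so $b=b_0$.

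To prove (2), we use the Sobolev embedding and interpolation inequalities on the cube (Adams and Fournier, 2003, Chapters 4 and 5). For positive integers $J$ and $t$, they give
$$\|h\|_{C^J}\le C\|h\|_2^{1-1/t}\,\|h\|_{C^{t(J+d)}}^{1/t}. \tag{9}$$
Put $\tilde\alpha_j=\alpha_jK_w(X_j,x^\circ)$, which is comparable to $\alpha_j$. By (7), the moments $\sum_j\tilde\alpha_jX_{j1}^t$ with $t<k$ are at most $C\|f_n-b_n\|_{C^k}$ in absolute value. The norm $\|f_n-b_n\|_2$ is bounded. Using (4) with $V=I$, and then (9) with $t=2$, we get
$$\|\alpha\|\le Cn^{3k}\|f_n-b_n\|_{C^k}\le Cn^{3k}\|\alpha\|^{1/2}.$$
So $\|\alpha\|\le Cn^{6k}$. Applying (9) with arbitrarily large $t$ now gives $\|f_n-f_0\|_{C^{dq}}\le n^{-\theta+o(1)}$. Finally, (7) and (8) give
$$\sum_j\tilde\alpha_jP(X_j)-\tau_{\omega_n}(P)=P(\partial_\lambda)\,\mathcal T_u(f_n-f_0)\big|_{\lambda=0},$$
which proves (2). □

We can now prove Theorem 2. The noise predictors have zero weight, so we may take $p=d$.

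(a) If the probability does not tend to zero, the event $\{E_{n,k}\le n^{-\theta}\}$ meets $G_n$ for infinitely many $n$. Lemma 4 applies with $\omega_n=0$, so we may use Lemma 3 with $D=0$. Starting from $\kappa_0\ge1$, induction in (3) gives
$$k\ge\kappa_i(s)\ge\binom dis^i.$$
Letting $s\uparrow\theta$ contradicts the first condition.

For the second condition, put $d'=d-k+1$. We claim that $\kappa_r(s)\ge r+1$ whenever $r\le k$ and $H_r/d'<s<\theta$. This is clear for $r=0$. Suppose it holds for smaller indices. Since $\kappa_{r-1}\ge\kappa_j$ for $j<r$, and $\sum_{j<r}H_j=rH_r-r$,
$$\int_0^s\kappa_{r-1}\ge\sum_{j=0}^{r-1}(s-H_j/d')>r/d'.$$
Then (3) gives $\kappa_r(s)>r$, which proves the claim. For $r=k$ it contradicts $\kappa_k\le k$.

(b) Put $x=\log(k+1)/d$. Part (a) and $\binom di\ge(d/i)^i$ give $\theta^*\le k^{1/i}i/d$ for $1\le i\le d$. If $x\ge1$, take $i=d$ to get $\theta^*\le e^x\le2(e^x-1)$. If $x<1$, take $i=\lceil\log(k+1)\rceil\le2\log(k+1)$ to get $\theta^*\le2ex\le6(e^x-1)$.

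Theorem 1 gives $\theta^*\ge x$, which is at least $(e^x-1)/7$ when $x\le3$.

For $x>3$, we use local polynomials. Fix $\binom{d+\ell}{d}$ points that are unisolvent for degree $\ell$. Small enough perturbations of them remain unisolvent, with bounded interpolation weights at the origin. Scale their neighbourhoods by $\{\log(n)/n\}^{1/d}$ and translate by $z$. With probability tending to one, each contains an observation. Taylor's theorem then gives $\theta^*\ge(\ell+1)/d$, provided $\binom{d+\ell}{d}\le k$.

Here $k^{1/d}\ge e^x-1>19$. Take $\ell=\lfloor d(k^{1/d}/e-1)\rfloor$, so that $\binom{d+\ell}{d}\le\{e(1+\ell/d)\}^d\le k$. It follows that $\theta^*\ge k^{1/d}/e-1\ge(e^x-1)/7$.

(c) Theorem 1 gives $\theta^*\ge H_k/d$. For the upper bound, we may pass to subsequences on which $k$ is bounded or $k\to\infty$. In the first case, use $\theta^*\le H_k/(d-k+1)$. In the second, take $i=\lceil\log k\rceil=o(d)$. Part (a) and Stirling's formula give
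$$\theta^*\le\frac{(k\,i!)^{1/i}}{d-i}=\{1+o(1)\}\frac{\log k}{d}=\{1+o(1)\}\frac{H_k}{d}.\qquad∎$$

**Proof of Theorem 3.** Fix the training sample. Under Assumption 3, averaging (1) over $X_{(0)}$ multiplies each $\alpha_j$ by a constant and removes the noise predictors. By Jensen's inequality, this does not increase the error. In both versions of the theorem we may therefore take $p=d$.

Suppose that the probability of a fit with error at most $n^{-\theta}$ does not tend to zero. Apply Lemmas 4 and 3 to the family (8), with $D=d+1$ and an even $q\ge\max(k,2m,4)$. We first show that
$$\kappa_1(s)\ge m\ \text{ for all }s,\qquad\kappa_1(s)\ge2\ \text{ for }s>s^*. \tag{10}$$
The leading minor of $\mathsf H_{\omega_n}$ of order $m$ converges to
$$\prod_l\eta_lK_{w^*}(z_l,x^\circ)\prod_{l<l'}\{v\cdot(z_l-z_{l'})\}^2.$$
This polynomial is nonzero, so Lemma 3 gives the first claim.

The second claim needs proof only when $m=1$. Put $\beta=b_0-b_n$ and
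$$Q_1(v)=\sum_a\frac{(u_a-u_a^*)v_a^2}{4u_a^2},\qquad Q_2(v)=\sum_a\frac{v_a^2}{4u_a}.$$
By (8), the moments about $x^\circ=z_1$ have generating function $\eta_1e^{Q_1}+\beta e^{Q_2}$. Hence
$$\mu_0=\eta_1+\beta,\quad\mu_1=0,\quad\mu_2=2(\eta_1Q_1+\beta Q_2),\quad\mu_4=12(\eta_1Q_1^2+\beta Q_2^2).$$
If $\kappa_1(s)=1$, the minors $\mu_0\mu_2$ and $\mu_0\mu_4-\mu_2^2$ have norm $o(n^{-s})$. Since $\mu_0\to\eta_1\ne0$, so do $\mu_2$, $\mu_4$ and
$$\mu_4/12-Q_1\mu_2/2=\beta Q_2(Q_2-Q_1).$$
The polynomial $Q_2(Q_2-Q_1)$ has a nonzero limit. Therefore $\beta=o(n^{-s})$, and then $\|Q_1\|=o(n^{-s})$. Thus $\|\omega_n\|=o(n^{-s})$ and $s\le s^*$. This proves (10).

Put $s_0=21/d$. If $\theta\le s_0$, then $k\ge m\ge e^{-21}m(1+\theta)^d$, which contradicts the hypothesis when $c\le e^{-21}$.

Otherwise $d>42$. Define
$$h_i(s)=\kappa_i(s)-\tfrac74\,1\{s>s^*\}.$$
By (10), $h_i\ge m/8$ for $i\ge1$. For $1\le i\le d/3$ we have $d+1\le\frac74(d-i)$ and $(d-i)s_0m/8\ge\frac74$. So (3) gives, for $s_0<s<\theta$,
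$$h_{i+1}(s)\ge(d-i)\int_0^sh_i-\tfrac74\ge(d-i)\int_{s_0}^sh_i.$$
Induction and the limit $s\uparrow\theta$ yield
$$k\ge\frac m8\binom{d-1}{i}(\theta-s_0)^i,\qquad0\le i\le d/3.$$

Let $\bar\theta=\theta-s_0\le1/2$. The binomial distribution with $d-1$ trials and success probability $\bar\theta/(1+\bar\theta)$ has a mode at $\lfloor d\bar\theta/(1+\bar\theta)\rfloor\le d/3$. By Chebyshev's inequality, its largest probability is at least $c_1/\sqrt d$ for an absolute $c_1>0$. Thus
$$k\ge\frac{c_1m}{8\sqrt d}(1+\bar\theta)^{d-1}.$$
Finally, $1+\bar\theta\ge(1+\theta)(1-21/d)$, and $(1-21/d)^d\ge2^{-42}$ for $d>42$. This contradicts the hypothesis when $c$ is a small enough absolute constant. ∎

**Proof of Theorem 4.** Consider the functions with $m$ free centres, exactly $d$ positive weights, and parameters bounded as in Assumption 4. Restrict their parameters to a grid of mesh $1/n$. The resulting class is uniformly bounded, has logarithmic cardinality $O(\log n)$, and contains a function within $O(1/n)$ of $f_0$.

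Let $\tilde f$ minimize the squared error over this class on the first half of the sample. For $g=f-f_0$, the excess loss $g^2-2\xi g$ has mean $\|g\|_2^2$. Its $t$th absolute moment is at most $t!\,C^t\|g\|_2^2$ for $t\ge2$. By Bernstein's inequality and a union bound, with probability tending to one its empirical mean is within $\|g\|_2^2/2+C\log(n)/n$ of $\|g\|_2^2$ for every $f$ in the class. Hence $\|\tilde f-f_0\|_2^2=O_P\{\log(n)/n\}$.

The function $f_0-b_0$ is analytic, nonzero and vanishes at infinity in $\mathbb R^d$. Its restriction to the cube therefore depends on every useful predictor. By averaging over $X_{(0)}$ and using Assumption 1, any function that omits a useful predictor has error bounded away from zero. Since $\tilde f$ selects exactly $d$ predictors, it selects the correct ones with probability tending to one.

Run Algorithm 1 for each centre of $\tilde f$, using the selected coordinates of the second half of the sample and $\lfloor e^{d/2}\rfloor$ points. Replace each section of $\tilde f$ by the resulting combination, and keep the weights and intercept. Return zero if any run fails. Conditionally on the first half, Theorem 1 and Remark 1 show that this changes $\tilde f$ by $o_P(n^{-1/2})$ uniformly. The result belongs to $\mathcal F_{n,k}$ and has the stated properties. ∎
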